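# A Short Convergence Proof for a Descent Method for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panicucci, Pappalardo and Passacantando gave a derivative-free descent method for jointly convex generalized Nash equilibrium problems with continuously differentiable payoffs. They proved that, if the joint strategy set is bounded and the payoffs satisfy a convexity-type inequality, the method either stops at a normalized Nash equilibrium or produces a sequence whose cluster points are such equilibria. We give a short, self-contained proof of this theorem, with the same algorithm and the same hypotheses. It rests on one inequality for the increments of the regularized gap function. It does not use the differentiability of that function or the characterization of its zeros, and it has no case distinction on the stepsizes.

**Keywords.** Generalized Nash equilibrium problem, Nikaido-Isoda function, gap function, Armijo rule.

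**AMS Subject classification.** 90C30 - 91A10 - 65K05.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the decisions of a player's rivals affect both that player's cost and the set of strategies available; see [7] for a survey. We deal with the jointly convex case.

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$. We write $x=(x_i,x_{-i})\in\mathbb R^n$ for the vector of all the choices. Given $x_{-i}$, player $i$ minimizes $\theta_i(x_i,x_{-i})$ subject to $(x_i,x_{-i})\in X$. The standing assumptions are those of [13]:

- the set $X\subseteq\mathbb R^n$ is nonempty, closed and convex;
- each $\theta_i$ is continuously differentiable on $\mathbb R^n$ and convex in $x_i$.

The Nikaido-Isoda function [12]

$$\Psi(x,y)=\sum_{i=1}^N\left[\theta_i(x)-\theta_i(y_i,x_{-i})\right]$$

is then continuously differentiable and concave in $y$, and $\Psi(x,x)=0$. A point $x^*\in X$ is a *normalized Nash equilibrium* (NNE) if

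$$\Psi(x^*,y)\le 0\qquad\forall\,y\in X.$$

Taking $y=(y_i,x^*_{-i})$ shows that at such a point no player gains by deviating. For $\alpha>0$ and $x\in X$, put

$$\Psi_\alpha(x,y)=\Psi(x,y)-\frac\alpha2\|y-x\|^2,\qquad \psi_\alpha(x)=\max_{y\in X}\Psi_\alpha(x,y).$$

By strong concavity there is exactly one maximizer, which we call $y^\alpha(x)$. The choice $y=x$ gives $\psi_\alpha(x)\ge0$.

Von Heusinger and Kanzow [8] showed that the gap function $\psi_\alpha$ is continuously differentiable and that its zeros in $X$ are the NNE. In [9] they minimized it along the directions $y^\alpha(x)-x$, under a hypothesis that makes every stationary point an NNE. Panicucci, Pappalardo and Passacantando [13] allowed other stationary points by lowering $\alpha$ whenever a descent test fails, as had been done for variational inequalities in [15, 17]. The closest related work is that of Bigi, Castellani and Pappalardo [4], who give a method of the same kind for general equilibrium problems. Different algorithms based on $y^\alpha$ have recently been studied in [10].

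The convergence proof in [13] takes from the literature both the gradient formula for $\psi_\alpha$ and the characterization of its zeros. It shows by contradiction that the line search ends. It then splits an infinite inner loop into two subcases, according to whether the stepsizes tend to zero, and treats an infinite outer loop by a further limit argument. Such a split still appears in recent analyses of Armijo rules without Lipschitz gradients; see [16, Theorem 3.1]. The direct stepsize bound for gap functions in [1, Lemma 5.3] avoids it, but requires the gap function to have a Lipschitz gradient.

Our purpose is to give a simpler proof of the convergence theorem [13, Theorem 3.2] under its original hypotheses, namely boundedness of $X$ and condition (A) below. We bound the increments of $\psi_\alpha$ from above, uniformly on $X$, instead of computing its derivative. As a result, one fixed stepsize is acceptable in every line search that starts above a given positive level of $\psi_\alpha$. This replaces the contradiction argument and both subcases. A single concavity inequality then identifies the limit points in all three outcomes of the algorithm.

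The tools are classical, and we prove what we use. Comparing two maxima at the maximizer of one of them is a step in the usual proof of Danskin's theorem [6]. The continuity of a unique maximizer is a special case of Berge's theorem [3]. Arguing from a uniform decrease away from solutions goes back to Armijo [2] and Polak [14]. The concavity inequality is the standard way to remove a quadratic regularization; see [8, 11]. Our contribution is the shorter proof obtained by combining them.

Section 2 recalls condition (A). Section 3 contains the increment estimate, the algorithm and the convergence proof. Since the algorithm is unchanged, we refer to [13, Section 4] for numerical results.

## 2 Main assumption

The following is condition (5) of [13]: for every $\alpha>0$ and $x\in X$, with $y=y^\alpha(x)$,

$$\sum_{i=1}^N\langle\nabla\theta_i(x)-\nabla\theta_i(y_i,x_{-i}),\,x-y\rangle\ \ge\ \sum_{i=1}^N\left[\theta_i(x)-\theta_i(y_i,x_{-i})-\langle\nabla_{x_i}\theta_i(y_i,x_{-i}),\,x_i-y_i\rangle\right].\tag{A}$$

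As noted in [13], it can be written in terms of $\Psi$. Let $\nabla_x\Psi$ denote the gradient in the first argument. Since $\theta_i(y_i,x_{-i})$ does not depend on $x_i$,

$$\langle\nabla_x\Psi(x,y),x-y\rangle=\sum_{i=1}^N\left[\langle\nabla\theta_i(x)-\nabla\theta_i(y_i,x_{-i}),x-y\rangle+\langle\nabla_{x_i}\theta_i(y_i,x_{-i}),x_i-y_i\rangle\right].$$

Thus (A) says that $\langle\nabla_x\Psi(x,y),y-x\rangle\le-\Psi(x,y)$ at $y=y^\alpha(x)$. Put $d=y^\alpha(x)-x$ and add $\alpha\|d\|^2$ to both sides. This gives the form that we shall use:

$$\langle\nabla_x\Psi_\alpha(x,y^\alpha(x)),\,d\rangle\le-\psi_\alpha(x)+\frac\alpha2\|d\|^2.\tag{1}$$

## 3 Solution method

In this section $X$ is bounded, hence compact, and $D>0$ is an upper bound for its diameter. We first turn (1) into an estimate for steps of positive length.

**Theorem 3.1.** *Let (A) hold and let $X$ be bounded. For all $\alpha,\varepsilon>0$ there is $\delta\in(0,1]$ such that, for every $x\in X$ and $t\in(0,\delta]$, with $d=y^\alpha(x)-x$,*

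$$\psi_\alpha(x+td)-\psi_\alpha(x)\le t\left[-\psi_\alpha(x)+\frac\alpha2\|d\|^2+\varepsilon\right].\tag{2}$$

**Proof.** The map $y^\alpha$ is continuous on the compact set $X$. Indeed, if $p^j\to x$, then every cluster point of $\{y^\alpha(p^j)\}$ maximizes $\Psi_\alpha(x,\cdot)$ on $X$, by continuity of $\Psi_\alpha$, and so equals $y^\alpha(x)$.

Hence $G(v,u)=\nabla_x\Psi_\alpha(v,y^\alpha(u))$ is uniformly continuous on $X\times X$. Choose $\delta\in(0,1]$ so that $\|G(v,u)-G(x,x)\|\le\varepsilon/D$ whenever $u,v\in X$ lie within distance $\delta D$ of $x\in X$.

Let $u=x+td\in X$. Since $\psi_\alpha(x)\ge\Psi_\alpha(x,y^\alpha(u))$, the mean value theorem gives a point $v$ between $x$ and $u$ with

$$\psi_\alpha(u)-\psi_\alpha(x)\le\Psi_\alpha(u,y^\alpha(u))-\Psi_\alpha(x,y^\alpha(u))=t\,\langle G(v,u),d\rangle\le t\left[\langle G(x,x),d\rangle+\varepsilon\right].$$

Now apply (1). □

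The method of [13] is as follows.

**Algorithm**

0. Fix $\gamma\in(0,1)$, $0<\beta<\eta<1$, a sequence $\{\alpha_k\}$ decreasing strictly to $0$, and $x^0\in X$. Put $k=0$.

1. Stop if $\psi_{\alpha_k}(x^k)=0$. Otherwise increase $k$ by one.

2. (Inner loop, with $\alpha=\alpha_k$.)

   2a. Put $\ell=0$ and $z^0=x^{k-1}$.

   2b. Put $d^\ell=y^\alpha(z^\ell)-z^\ell$ and check the descent test
   $$-\psi_\alpha(z^\ell)+\frac\alpha2\|d^\ell\|^2<-\eta\,\psi_\alpha(z^\ell).\tag{3}$$
   If it fails, put $x^k=z^\ell$ and go to step 1. If it holds, let $t_\ell$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
   $$\psi_\alpha(z^\ell+t\,d^\ell)-\psi_\alpha(z^\ell)\le-\beta\,t\,\psi_\alpha(z^\ell).\tag{4}$$

   2c. Put $z^{\ell+1}=z^\ell+t_\ell d^\ell$, increase $\ell$ by one, and go to step 2b.

All iterates lie in $X$ by convexity.

**Theorem 3.2** ([13, Theorem 3.2]). *Let (A) hold and let $X$ be bounded. Then every line search ends, and one of the following occurs:*

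*(i) the algorithm stops after finitely many iterations at an NNE;*

*(ii) it produces an infinite sequence $\{x^k\}$, all of whose cluster points are NNE;*

*(iii) for some fixed $\alpha_k$ it produces an infinite sequence $\{z^\ell\}$, all of whose cluster points are NNE.*

**Proof.** Fix $\alpha=\alpha_k$ and $c>0$. Take $\delta$ from Theorem 3.1 with $\varepsilon=(\eta-\beta)c$, and let $\tau\le\delta$ be a power of $\gamma$. Whenever $z^\ell$ satisfies (3) and $\psi_\alpha(z^\ell)\ge c$, estimate (2) gives

$$\psi_\alpha(z^\ell+\tau d^\ell)-\psi_\alpha(z^\ell)\le\tau\left[-\eta\,\psi_\alpha(z^\ell)+(\eta-\beta)c\right]\le-\beta\tau\,\psi_\alpha(z^\ell).$$

So the line search ends with $t_\ell\ge\tau$, and (4) yields

$$\psi_\alpha(z^{\ell+1})\le\psi_\alpha(z^\ell)-\beta\tau c.\tag{5}$$

Since (3) forces $\psi_\alpha(z^\ell)>0$, the choice $c=\psi_\alpha(z^\ell)$ shows that every line search ends.

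The algorithm therefore stops, or has an infinite outer loop, or has an infinite inner loop.

- If it stops, then $\psi_{\alpha_k}(x^k)=0$.
- If the outer loop is infinite, the failure of (3) at $x^k$, $k\ge1$, gives $\psi_{\alpha_k}(x^k)\le\dfrac{\alpha_kD^2}{2(1-\eta)}\to0$.
- If an inner loop is infinite, the values $\psi_\alpha(z^\ell)$ decrease. By (5) they cannot stay above any $c>0$, so they tend to $0$.

Let $x^*$ be the final point, or a cluster point of the sequence concerned. In every case there are points $p^j\to x^*$ in $X$ and numbers $a_j\in(0,\alpha_0]$ with $\psi_{a_j}(p^j)\to0$; in the first case these sequences are constant. For $y\in X$ and $s\in(0,1]$, the concavity of $\Psi(p^j,\cdot)$, the identity $\Psi(p^j,p^j)=0$ and the definition of $\psi_{a_j}$ give

$$s\,\Psi(p^j,y)\le\Psi\big(p^j,\,p^j+s(y-p^j)\big)\le\psi_{a_j}(p^j)+\frac{\alpha_0}{2}s^2D^2.$$

Let $j\to\infty$, divide by $s$, and let $s\to0$. We obtain $\Psi(x^*,y)\le0$, so $x^*$ is an NNE. □

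**Remark 3.1.** The proof also covers the two variants mentioned in [13].

An exact line search on $[0,1]$ does at least as well as the step $\tau$, so (5) still holds.

The adaptive rule keeps $\alpha_{k+1}=\alpha_k$ if $\psi_{\alpha_k}(x^k)\le\nu_k$, where $\nu_k\downarrow0$, and otherwise multiplies $\alpha_k$ by a fixed $\mu\in(0,1)$. In an infinite outer loop, either $\alpha_k\to0$ or $\psi_{\alpha_k}(x^k)\le\nu_k$ for all large $k$. In both cases $\psi_{\alpha_k}(x^k)\to0$, and the last paragraph of the proof applies.

**Remark 3.2.** The argument works even in situations where the gap function is not differentiable. Add to each $\theta_i$ a finite convex function $h_i(x_i)$, and put $h(x)=\sum_i h_i(x_i)$. Define $y^\alpha$, $\psi_\alpha$ and NNE using $\Psi(x,y)+h(x)-h(y)$. Suppose that $X$ is bounded and that the smooth parts $\theta_i$ satisfy (A) at the new maximizer $y=y^\alpha(x)$.

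Then (1) holds with $h(y)-h(x)$ added to its left side. In the proof of Theorem 3.1, the increment acquires the matching term $h(u)-h(x)\le t\,[h(y)-h(x)]$, as in [16, Lemma 3.1]. So (2), and with it Theorem 3.2, remain true.

For example, take $N=1$, $X=[-1,1]$, $\theta_1=0$ and $h_1(x)=|x|$. Near the solution $0$ we have $\psi_\alpha(x)=|x|-\alpha x^2/2$, which is not differentiable at $0$. For descent methods with general locally Lipschitz data, based on generalized directional derivatives, see [5].
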